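# LOCALLY OPTIMAL K-MEANS PARTITIONS WITH PRESCRIBED CLUSTER SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-means partition is locally optimal if no transfer of an observation lowers the within cluster sum of squares. Suppose that N observations are drawn from a density bounded away from zero and infinity on the p-dimensional unit cube, and that $N^{p/(p+1)}\exp((\log N)^{2/3})\le k\le N/(\log N)^2$. It is shown that local optimality then enforces no law for the sizes of the clusters. Their diameters can be prescribed, up to a constant factor, by any slowly varying function that takes its least value $k^{-1/p}$ on a fixed ball. If the density is continuous, the cluster means can have any limiting distribution. Throughout this range of k, some locally optimal partition has mean squared error at least $N^{-2/(p+1)-o(1)}$, while the optimum is $O(k^{-2/p})$. The partitions constructed also resist any fixed number of simultaneous transfers. For Lipschitz densities, the exponent $p/(p+1)$ in the first result cannot be lowered below $p/(p+2)$.

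KEY WORDS: K-means clustering; Local optima; Hartigan's method; Quantization; Point density; Variational principle.

## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be a random sample from a density f on $\Omega=[0,1]^p$, with $0<\inf f\le\sup f<\infty$. A partition of the sample into k clusters has cluster sizes $n_i$, means $\bar x_i$, and total within cluster sum of squares W. Call it *t-stable* if W cannot be lowered by reassigning at most t observations among the clusters. The 1-stable partitions are the *locally optimal* ones, at which transfer algorithms stop (Hartigan and Wong 1979). They are also fixed points of Lloyd's algorithm (Telgarsky and Vattani 2010). The case t = 2 is studied by Lyu, Xiao and Jia (2026).

Wong (1980) based his hybrid clustering method on a locally optimal partition with many clusters. The supporting theory is univariate and takes $k=o((N/\log N)^{1/3})$. The cluster lengths are then asymptotically proportional to $f^{-1/3}$, and the clusters have asymptotically equal sums of squares (Wong 1984). He left the multivariate theory open. For globally optimal partitions of the population, the multivariate law is known: the means have limiting density proportional to $f^{p/(p+2)}$, and the mean squared error is of order $k^{-2/p}$ (Zador 1982; Graf and Luschgy 2000). The question is how much of this law is enforced by local optimality on a sample.

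The familiar poor local optima come from designed data or separated components (Kanungo et al. 2004; Qian, Zhang and Chen 2020). Lloyd's algorithm also fails in very high dimension, in a setting where Hartigan's method succeeds (Lederman et al. 2026). These mechanisms are absent from a uniform sample in a square. I know of no published result giving locally optimal partitions of unbounded approximation ratio for such a sample.

It is shown here that they exist in every dimension, and that their cluster sizes can be chosen at will. Put $\omega=\exp((\log N)^{2/3})=N^{o(1)}$, fix t, and suppose that

$$N^{p/(p+1)}\,\omega\le k\le N/(\log N)^2. \tag{1.1}$$

With probability tending to one, there is a t-stable partition into exactly k well-shaped clusters whose diameters follow a prescribed slowly varying function (Theorem 1, under the conditions (2.1)). For continuous f, every probability measure on Ω is a limiting distribution of the means (Theorem 2). Some t-stable partition has $W/N\ge c(N\omega)^{-2/(p+1)}$ (Theorem 3). Thus, for uniform data in a square, a local optimum can be worse than the global optimum by a factor $N^{1/3-o(1)}$.

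The cause is the discreteness of the sample. When clusters have about n observations, an uneven allocation of means pushes on each transfer with relative strength $k^{-1/p}$. Neighbouring observations at a cluster boundary differ in their transfer costs by a relative amount 1/n. If the push is much the weaker, the means can drift only through long runs of near ties, and a random sample has no such runs. This resembles pinning in disordered media (Larkin and Ovchinnikov 1979). The proof needs no knowledge of the shape of optimal cells.

Three ideas are borrowed. The first is the variational principle of Ekeland (1974). The second is the insertion and deletion argument that makes optimal cells round (Gruber 2004; Graf, Luschgy and Pagès 2012). The third is the counting of near ties in smoothed analysis (Arthur, Manthey and Röglin 2011; Etscheid and Röglin 2017; Manthey and van Rhijn 2024).

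The construction is described in Section 2, and Theorems 1–3 are proved in Section 3. Section 4 shows that sizes cannot be prescribed when f is Lipschitz, $k\to\infty$ and $k=o((N/\log N)^{p/(p+2)})$. The range between the two exponents is not settled. The results concern the k-means step of the hybrid method, and do not decide whether Wong's multivariate density estimate is consistent.

## 2. THE CONSTRUCTION

Fix t and a ball $B_0\subset\Omega$, and let $k\le N/(\log N)^2$. A *size function* is a nonrandom function $h=k^{-1/p}+g$ on Ω, where $g\ge0$, $g=0$ on $B_0$, and

$$h^*:=\max h\le 1/\log N,\qquad \operatorname{Lip}(g)\le\delta:=\big(\omega N h^{*p}\big)^{-1}. \tag{2.1}$$

Put $n(x)=Nh(x)^p$, $\tau=\sqrt\omega\,\delta$ and $R=\lceil\sqrt{\log N}\rceil$. Then

$$n\ge(\log N)^2,\qquad R\delta=o(\tau),\qquad \tau n\le\omega^{-1/2}. \tag{2.2}$$

On a ball $B(y,O(h(y)))$, the function h varies by a factor $1+o(1)$. In local estimates, h and n stand for their values at any point of such a ball. Constants c and C do not depend on N, k or h, and N is always large.

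A partition is *K-regular* for h if

- (R1) each observation x is within $Kh(x)$ of the mean of its cluster;
- (R2) $|\bar x_i-\bar x_j|\ge h(\bar x_i)/K$ for $i\ne j$;
- (R3) $n_i\ge n(\bar x_i)/K$ for every cluster.

Let $\mathcal E$ be the event that every ball with centre in Ω and radius $r\in[((\log N)^{3/2}/N)^{1/p},1]$ contains between $c_1Nr^p$ and $C_1Nr^p$ observations. For suitable $c_1,C_1$, Chernoff's bound on dyadic cubes gives $P(\mathcal E)\ge1-N^{-2}$.

Partitions are labelled. They are maps σ from the observations to $\{1,\dots,2N\}$, and $k(\sigma)$ is the number of labels used.

The construction alternates two steps. The first enforces the prescribed sizes by putting a price on each cluster. The second lowers W, ignoring the prices.

### 2.1 The pricing step

Extend g to $\mathbb R^p$ by projecting onto Ω, and let $\mu=Ng^{p+2}$. The *price* of a nonempty set G of observations with mean $\bar x$ is

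$$\psi(G)=\min_a\{|G|\,|a-\bar x|^2+\mu(a)\}.$$

Choose a minimizer $a\in\Omega$ and call it the *site* of G.

Suppose that G has at least cn members, all in a ball of radius O(h). The vector $v=a-\bar x$ satisfies $|G||v|^2\le\mu(\bar x)-\mu(\bar x+v)$. This gives first $|v|=O(h)$. Since μ has Lipschitz constant $O(\delta nh)$ near $\bar x$, it then gives $|v|=O(\delta h)$. Let G′ be another such set in the same ball, differing from G in m observations. Using the vector v of each set as a trial vector for the other,

$$|\bar x-\bar x'|\le Cmh/n,\qquad |\psi(G)-\psi(G')|\le Cm\,\delta h^2. \tag{2.3}$$

Let Λ be a large constant, put $\lambda_\pm=\Lambda^{\pm1}Nk^{-1-2/p}$, and let $\pi(m)=\lambda_-\min(m,k)+\lambda_+(m-k)_+$. For a partition σ with nonempty clusters $G_i$, define

$$J(\sigma)=W(\sigma)+\sum_i\psi(G_i)+\pi(k(\sigma)).$$

The first two terms together are the minimum, over all choices of sites $a_i$, of $\sum_x|x-a_{\sigma(x)}|^2+\sum_i\mu(a_i)$.

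Let $\rho(\sigma,\sigma')$ be the sum of $h(x)^2$ over the observations labelled differently by σ and σ′. This is a metric. Call σ *rigid* if

$$J(\sigma)\le J(\sigma')+\tau\rho(\sigma,\sigma')\quad\text{for all }\sigma'. \tag{2.4}$$

**Lemma 1:** There are constants Λ and $K_0$, depending only on p, f and $B_0$, such that on $\mathcal E$ every rigid partition has exactly k clusters and is $K_0$-regular. Its sites are within $O(\delta h)$ of its means.

*Proof:* Moving one observation and keeping the sites gives

$$|x-a_{\sigma(x)}|^2\le|x-a_j|^2+\tau h(x)^2\quad\text{for every site }a_j. \tag{2.5}$$

Here and below, emptying a cluster can only lower the cost further.

Let λ be the rise in π when a cluster is added, and let $\lambda'\le\lambda$ be its fall when one is removed. Define $\ell=((\mu+\lambda)/N)^{1/(p+2)}$, and define ℓ′ from λ′ in the same way. Both functions are δ-Lipschitz and comparable to h. The constants $C_0,c_0$ below do not depend on Λ.

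Suppose that no site lies within $r=C_0\ell(y)$ of some $y\in\Omega$. Form a new cluster, with site y, from the observations in $B(y,r/4)$. There are at least $c_1N(r/4)^p$ of them. Each gains at least $r^2/2$ and is charged at most $r^2/4$ in (2.4). The added price is at most $N\ell(y)^{p+2}$. This contradicts rigidity if $C_0$ is large.

So every $y\in\Omega$ has a site within $C_0\ell(y)$. By (2.5), cluster i lies within $3C_0\ell(a_i)$ of $a_i$. Hence $n_i\le C_1N(3C_0\ell(a_i))^p$.

Next let $i\ne j$ and $d=|a_i-a_j|$, and evaluate all functions at $a_i$. If $d\le C_0\ell$, merge cluster i into cluster j and keep the site $a_j$. Rigidity gives

$$N\ell'^{\,p+2}\le n_i(7C_0\ell d+2\tau h^2).$$

Since $\tau\to0$, it follows in all cases that

$$d\ge c_0\,\ell\,(\ell'/\ell)^{p+2}. \tag{2.6}$$

If $k(\sigma)<k$, then $\ell=\Lambda^{-1/(p+2)}k^{-1/p}$ on $B_0$. Covering $B_0$ then needs at least $c\Lambda^{p/(p+2)}k$ sites. If $k(\sigma)>k$, then $\ell'=\ell\ge\Lambda^{1/(p+2)}k^{-1/p}$, and (2.6) allows at most $C\Lambda^{-p/(p+2)}k$ sites. These c and C do not depend on Λ, so both cases are impossible for large Λ. Fix such a Λ.

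By (2.6), the sites are ch-separated. By (2.5), every observation within ch/4 of $a_i$ belongs to cluster i, so $n_i\ge c'n$. The estimate before (2.3) now gives $|a_i-\bar x_i|=O(\delta h)$, and (R1)–(R3) follow. ∎

The pricing step replaces a partition σ′ that is not rigid by a minimizer σ″ of $J(\cdot)+\tau\rho(\sigma',\cdot)$. By the triangle inequality σ″ is rigid. Also

$$J(\sigma'')\le J(\sigma')-\tau\rho(\sigma',\sigma''). \tag{2.7}$$

### 2.2 The transfer step

Consider a move that reassigns between 1 and t observations among the existing clusters. Call it *K-quiet* if, with h and n evaluated at one of the moved observations,

- (Q1) all moved observations lie within Kh of that one;
- (Q2) $\big||x-\bar x_i|^2-|x-\bar x_j|^2\big|\le Kh^2/n$ for each x moved from i to j;
- (Q3) W changes by at most $K\tau h^2$ in absolute value.

**Lemma 2:** There is a constant K with the following property on $\mathcal E$. If a rigid partition is not t-stable, then some K-quiet move lowers W and leads to a K-regular partition.

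*Proof:* Take an improving move with the fewest observations. Join i to j when an observation passes between them. Since W is a sum over clusters, minimality makes this graph connected. With primes denoting values after the move, the decrease in W is

$$\sum_{x:\,i\to j}\big(|x-\bar x_i|^2-|x-\bar x_j|^2\big)+\sum_i n_i'|\bar x_i'-\bar x_i|^2>0. \tag{2.8}$$

Here $n_i'(\bar x_i'-\bar x_i)$ is a signed sum of the vectors $x-\bar x_i$ over the observations entering or leaving cluster i.

Let D be the largest distance from a moved observation to the old mean of its new cluster, and evaluate h at that observation. By connectedness and (R1), everything involved lies within $C(h+D)$ of it. The size function there is at most $2h+o(D)$. The second sum in (2.8) is at most $C(h+D)^2/(\log N)^2$. Thus $0<Ch^2+o(D^2)-D^2$, so $D\le Ch$. This proves (Q1).

The second sum is therefore at most $Ch^2/n$. Each term of the first sum is at most $C\tau h^2\le Ch^2/n$, by (2.5) and Lemma 1. Since the total is positive, (Q2) follows.

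By (2.3), the prices change by $O(\delta h^2)$. By rigidity, J falls by at most $C\tau h^2$. This gives (Q3). Finally, (Q2) and (2.3) show that the new partition is $2K_0$-regular. ∎

### 2.3 Runs of quiet moves

The two steps lower different functions, so they might alternate for ever. The next two lemmas exclude this. They hold for any fixed $K\ge1$.

A *path* is a finite sequence of K-regular partitions in which each step is designated either *quiet* or *marked*. A quiet step must be a K-quiet move. A marked step is unrestricted.

Choose a maximal set $Y\subset\Omega$ with $|y-y'|\ge\min(h(y),h(y'))$ for distinct members. Put

$$B_y=B(y,h(y)),\qquad B_y^+=B(y,16Kh(y)).$$

The balls $B_y$ cover Ω, and $|Y|\le N$. There is a constant M such that each $B_y^+$ meets at most M of the balls $B_{y'}^+$. Put $\Gamma=2M(4M+1)$.

**Lemma 3:** With probability at least $1-N^{-2}$, the following holds for every $y\in Y$ and every path. If no marked step reassigns an observation in $B_y^+$, and at least R distinct observations in $B_y$ are moved, then more than ΓR distinct observations in $B_y^+$ are moved.

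*Proof:* Suppose that the assertion fails for y and some path. Write $h=h(y)$ and $n=n(y)$.

Clusters near y have diameter at most 3Kh. Suppose that a label holds, at some time, an observation in $B(y,rh)$, where $r\le10K$. It then has at least $n/(2K)>\Gamma R$ members, all in $B(y,(r+3K)h)$. One of them is never moved. So the members of this label lie in $B(y,(r+6K)h)$ at all times.

Let $B'=B(y,10Kh)$, and call a label *local* if it ever holds an observation of B′. Local clusters are nonempty and lie in $B_y^+$ at all times. By (R2) there are at most C of them. Their means stay within $CRh/n$ of their initial values.

Call a move *central* if it moves an observation of $B_y$. By (Q1), all its observations lie in $B(y,4Kh)$. The clusters that it involves therefore lie in B′ at all times.

List the moved observations of B′ as $z_1,\dots,z_m$, in the order of their first moves, breaking ties arbitrarily. Here $m\le\Gamma R$. At least R/t central moves contain an observation that is moved for the first time. In each such move, call the last listed of these observations *decisive*.

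Now make a record of the following:

- y, the initial sizes of the local clusters, and their initial means rounded to points $b_i$ of a grid of mesh $N^{-5}$;
- m, the initial labels of $z_1,\dots,z_m$, and which of them are decisive;
- for each l, the labels of $z_1,\dots,z_m$ just before and just after the first move of $z_l$.

Renumbering the local labels, there are at most $N^Ce^{CR^2}\le N^{C'}$ records. Only records with sizes at least $n/(2K)$, with the $b_i$ within O(h) of y, and with $|b_i-b_j|\ge h/(2K)$ need be counted.

If $z_l$ first moves from i to j, then (Q2) places it in the slab

$$\big\{z\in B':\ \big||z-b_i|^2-|z-b_j|^2\big|\le CRh^2/n\big\}.$$

This set is determined by the record and has probability at most $CR/N$.

Suppose that $z_l$ is decisive. Let $S_e$ and $S_e'$ be the sums of the members of cluster e before and after the first move of $z_l$. The decrease in W at that move is

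$$\sum_e\big(|S_e'|^2/n_e'-|S_e|^2/n_e\big), \tag{2.9}$$

summed over the clusters involved. These clusters always lie in B′. Hence each $S_e$ is its initial value plus a signed sum of some of $z_1,\dots,z_{l-1}$, with signs given by the record. The same is true of $S_e'$, which may also involve $z_l$.

Replace the initial means in (2.9) by the $b_e$. The error is $O(N^{-4})=o(\tau h^2)$. The result is $P_l(z_l)$, where $P_l$ is a quadratic polynomial determined by the record and $z_1,\dots,z_{l-1}$. Only $S_i'$ and $S_j'$ depend on its argument. Throughout B′, therefore,

$$\nabla P_l=2(S_j'/n_j'-S_i'/n_i')=2(b_j-b_i)+O(Rh/n).$$

The derivative of $P_l$ in the direction of $b_j-b_i$ is thus at least ch. By (Q3), $z_l$ lies in $\{z\in B':|P_l(z)|\le C\tau h^2\}$. This set has probability at most $C\tau h^p\le C\omega^{-1/2}/N$.

Fix a record, and fix the m distinct sample indices of $z_1,\dots,z_m$. There are at most $N^m$ choices of indices. Expose these independent observations in order. The probability that all fall in their required sets is at most $(CR/N)^m\omega^{-R/(2t)}$. The total probability of failure is at most

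$$N^{C'}(CR)^{\Gamma R}\,\omega^{-R/(2t)}\le N^{C''}\exp\big(-(\log N)^{7/6}/(2t)\big)\le N^{-2}.\qquad∎$$

An observation may be moved many times, and Lemma 3 does not bound the number of moves. It does control the net change in each cluster, which is enough.

A *stretch* of a label is a time interval during which its cluster is nonempty and is changed only by quiet steps. Its *weight* is $h^2$, evaluated at the cluster mean at the start of the interval. For a path, let $V_0=\sum_i h(\bar x_i)^2$ in the first partition, and let V be the sum of the ρ-lengths of the marked steps.

**Lemma 4:** On the event of Lemma 3, every path has a family of stretches with these properties. Each change made to a cluster by a quiet step belongs to exactly one stretch of its label. In each stretch the cluster exchanges at most CR distinct observations and stays in a ball of radius O(h). The total weight is at most $C(V_0+V)$.

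*Proof:* For each $y\in Y$, divide the steps into consecutive *epochs*. An epoch ends in one of two ways:

- (I) at a marked step that reassigns an observation of $B_y^+$;
- (II) at a quiet step that brings the number of distinct observations of $B_y$ moved in the epoch to R or more.

The quiet steps of an epoch move at most 2R distinct observations of $B_y$. Let $F_y=F_y^{I}+F_y^{II}$ count the completed epochs. By bounded overlap, $\sum_y h(y)^2F_y^I\le CV$.

Apply Lemma 3 to an epoch of type II. Some ball $B_{y'}$ meeting $B_y^+$ has more than $\Gamma R/M$ distinct observations moved by quiet steps during this epoch. At least $\Gamma/(2M)-1=4M$ epochs of y′ therefore end during it. Each such ending is used for at most M values of y, and $h(y)^2\le2h(y')^2$. Hence

$$\sum_y h(y)^2F_y^{II}\le\tfrac12\sum_y h(y)^2F_y,\qquad\text{and so}\qquad\sum_y h(y)^2F_y\le CV. \tag{2.10}$$

Whenever an epoch of y ends, consider each label whose mean lies in $B_y^+$ just before or just after that step. Cut the time axis of this label on both sides of the step. By (R2), at most C labels are cut. A marked step that changes a cluster is isolated by such cuts, since it reassigns an observation in some $B_y$. Discard these steps and the intervals on which the label is unused. The remaining intervals are the stretches.

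A stretch starts either at time zero or at a cut. In the second case its mean is within $O(h(y))$ of some y whose epoch ends at that step. This holds even if a marked step carries the label far away, because the label then gains an observation near its new mean. The bound on the total weight follows from (2.10).

A stretch of one step exchanges at most t observations. Consider a longer stretch, with initial mean $\bar x$. While the mean stays within h of $\bar x$, the exchanged observations lie in $B(\bar x,3Kh)$. Only boundedly many balls $B_y$ meet that ball. None of their epochs ends during this time, since that would cause a cut. So at most CR distinct observations are exchanged, and the mean has moved by at most $CRh/n=o(h)$. By induction on the steps, this remains true throughout the stretch. ∎

## 3. EXISTENCE OF LOCALLY OPTIMAL PARTITIONS WITH PRESCRIBED SIZES

**Theorem 1:** Let f be bounded away from zero and infinity on Ω. There is a constant $K_0=K_0(p,f,B_0)$ with the following property. For each fixed t, all sufficiently large N, every $k\le N/(\log N)^2$ and every size function h, with probability at least $1-1/N$ the sample has a t-stable partition into exactly k clusters that is $K_0$-regular for h. The partition may be taken to be rigid.

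*Proof:* Work on $\mathcal E$ and on the event of Lemma 3, with K from Lemma 2. Start from a minimizer $\sigma_0$ of J, which is rigid. If the current rigid partition is t-stable, stop. Otherwise make the quiet move given by Lemma 2. If the result is not rigid, apply the pricing step and mark it. Then repeat. By Lemmas 1 and 2, every initial segment $\sigma_0,\dots,\sigma_T$ of this process is a path.

By (2.7), the marked steps lower J by at least τV in all. The quiet steps lower W and leave π unchanged. Their effect on the price of a cluster telescopes over each stretch. By (2.3) and Lemma 4, they raise the total price by at most $CR\delta(V_0+V)$. Therefore

$$0\le J(\sigma_T)\le J(\sigma_0)-\tau V+CR\delta(V_0+V).$$

By (2.2), $CR\delta\le\tau/2$. So V is bounded independently of T. Each marked step contributes at least $k^{-2/p}$ to V, so there are only finitely many marked steps. After the last one, every step strictly lowers W. There are finitely many partitions, so the process stops.

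The final partition is rigid and t-stable, and Lemma 1 applies to it. ∎

On $\mathcal E$, each of these clusters has size of order $Nh^p$, and at most half of its members lie within ch of its mean. Thus its diameter is of order h and its sum of squares is of order $Nh^{p+2}$.

The next result uses the following form of Zador's theorem (Bouchitté, Jimenez and Rajesh 2002). There is a constant $Q=Q_p\in(0,\infty)$ with this property. Let f be positive and continuous on Ω. Let $A_k\subset\Omega$ be k-point sets whose empirical measures converge weakly to ν, and let q be the density of the absolutely continuous part of ν. Then

$$\liminf_k\ k^{2/p}\int\operatorname{dist}(x,A_k)^2f(x)\,dx\ \ge\ Q\int fq^{-2/p}. \tag{3.1}$$

For each ν, some such sequence attains the right side as its limit.

**Theorem 2:** Let f be positive and continuous on Ω, let $k=k_N$ satisfy (1.1), and fix t. For every probability measure ν on Ω, there are partitions into k clusters, t-stable with probability tending to one, such that $k^{-1}\sum_i\delta_{\bar x_i}\to\nu$ weakly in probability.

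*Proof:* First suppose that ν has density

$$q=\Big(\frac{f}{\beta(1+\gamma^{p+2})}\Big)^{p/(p+2)}, \tag{3.2}$$

where $\gamma\ge0$ is Lipschitz and vanishes on some ball $B_0\subset\Omega$, and β normalizes q. Put $\alpha=2Q\beta/p$ and $g=\alpha^{1/(p+2)}k^{-1/p}\gamma$. By (1.1),

$$\omega Nh^{*p}\operatorname{Lip}(g)\le C\omega Nk^{-1-1/p}\le C\omega^{-1/p},$$

so (2.1) holds. Let σ be the rigid partition of Theorem 1, and let A be its set of sites.

Write $w=\alpha\gamma^{p+2}$, so that $\mu=Nk^{-1-2/p}w$. For a k-point set A′, and a probability measure ν′ whose absolutely continuous part has density q′, define

$$I_k(A')=k^{2/p}\int\operatorname{dist}(x,A')^2f+\frac1k\sum_{a\in A'}w(a),\qquad I(\nu')=Q\int fq'^{-2/p}+\int w\,d\nu'.$$

At each point, the strictly convex function $s\mapsto Qfs^{-2/p}+(w+\alpha)s$ is least at $s=q$. Since $w+\alpha>0$, ν is the unique minimizer of I.

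Consider sets A′ with covering radius at most a fixed multiple of $k^{-1/p}$. Uniformly over these sets,

$$\frac1N\sum_x\operatorname{dist}(x,A')^2=\int\operatorname{dist}(x,A')^2f+o_P(k^{-2/p}). \tag{3.3}$$

To see this, divide Ω into equal cubes of side about $\eta k^{-1/p}$. Since $N/k\ge(\log N)^2$, every cube contains $1+o_P(1)$ times its expected number of observations, uniformly over the cubes. The squared distance varies by $O(\eta k^{-2/p})$ on each cube. Now let $\eta\to0$.

For small η, take a sequence attaining (3.1) for ν with $\lfloor(1-\eta)k\rfloor$ points. Complete it to a k-point set A′ containing a grid of order ηk points. Then (3.3) applies to both A′ and A, and $\limsup I_k(A')\le I(\nu)+O(\eta)$.

Compare σ in (2.4) with the nearest point partition for A′. The term τρ is at most $\tau Nh^{*2}=o(Nk^{-2/p})$. Hence $I_k(A)\le I_k(A')+o_P(1)$. As η is arbitrary, $I_k(A)\le I(\nu)+o_P(1)$.

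By (3.1), weak compactness and the uniqueness of the minimizer, the empirical measure of A converges to ν in probability. The means have the same limit, by Lemma 1.

Every positive continuous density has the form (3.2) with γ continuous and $\min\gamma=0$. Such a γ is a uniform limit of nonnegative Lipschitz functions, each vanishing on a ball. The measures already treated are therefore weakly dense, and a diagonal argument gives the general case. ∎

**Theorem 3:** Let f be bounded away from zero and infinity on Ω, let k satisfy (1.1), and fix t. For large N, with probability at least $1-1/N$, some t-stable partition into k clusters has

$$W/N\ge c\,(N\omega)^{-2/(p+1)}.$$

Its sum of squares exceeds the minimum over all partitions into k clusters by a factor of at least $c\,k^{2/p}(N\omega)^{-2/(p+1)}$.

*Proof:* Write $x^{(1)}$ for the first coordinate. Put $s=\frac12(N\omega)^{-1/(p+1)}$ and $g(x)=s(2x^{(1)}-1)_+$. By (1.1), $k^{-1/p}\le s$ for large N, so $h^*\le2s$. Also $\operatorname{Lip}(g)=2s$, and (2.1) follows.

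Take the partition of Theorem 1. On $\mathcal E$, at least cN observations have $x^{(1)}\ge3/4$. Each cluster containing one of them has sum of squares at least $cn_is^2$. Hence $W\ge cNs^2$.

A cubic grid with at most k cells, refined if necessary, gives a partition into k clusters with $W\le CNk^{-2/p}$. ∎

## 4. THE RANGE OF K

Consider the functions

$$h_S(x)=k^{-1/p}\big(1+S(2x^{(1)}-1)_+\big).$$

Under (1.1), Theorem 1 realizes $h_S$ for every fixed S, with one constant $K_0$. For smaller k, a balance of forces prevents this. When p = 1, the condition on k below is Wong's.

**Theorem 4:** Let f be positive and Lipschitz on Ω. Suppose that $k\to\infty$ and $k=o((N/\log N)^{p/(p+2)})$. For each $K\ge1$ there is an S such that, with probability tending to one, no locally optimal partition into k clusters is K-regular for $h_S$.

*Proof:* Put $h_0=k^{-1/p}$, work on $\mathcal E$, and suppose that such a partition exists. For x in cluster i and $j\ne i$, local optimality gives

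$$\frac{n_i}{n_i-1}|x-\bar x_i|^2\le\frac{n_j}{n_j+1}|x-\bar x_j|^2.$$

So the clusters are cut out by the Voronoi cells $U_i\subset\Omega$ of the means.

For $x\in U_i$, put $z(x)=x-\bar x_i$ and $u=|z|^2/2$. Then u is Lipschitz and $\nabla u=z$ almost everywhere. By (R1) and $\mathcal E$, $|z|\le2Kh_S$. By (R2), each cell has a bounded number of faces.

For a class of sets U of fixed Vapnik–Chervonenkis dimension, with probability tending to one, all sample proportions are within $C(\sqrt{P(U)\log N/N}+\log N/N)$ of $P(U)$ (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Apply this to polytopes with a bounded number of faces, and integrate over the level sets of $z^{(1)}$ in $U_i$. The sample sum of z over each cell is zero, so

$$\sum_i\Big|\int_{U_i}z^{(1)}f\Big|\le Ck\,h_0\sqrt{h_0^p\log N/N}=o(h_0^2). \tag{4.1}$$

Let ξ be a smooth function of $x^{(1)}$ that vanishes at 0 and 1. On $U_i$ we have $\xi(x)=\xi(\bar x_i)+\xi'(x)z^{(1)}+O(h_0^2)$. Integration by parts gives $\int z^{(1)}\xi f=-\int u\,\partial_1(\xi f)$. Combining these facts with (4.1),

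$$\int\Big[\xi'f\big(u+(z^{(1)})^2\big)+u\,\xi\,\partial_1f\Big]=o(h_0^2). \tag{4.2}$$

Choose $\xi(s)=1-e^{\beta(1-s)}$ on $[1/2,1]$, where $\beta=(1+\operatorname{Lip}f)/\inf f$. The integrand in (4.2) is then at least u where $x^{(1)}\ge1/2$. Elsewhere it is at least $-C_fu$, with $C_f$ depending only on f. Hence

$$\int_{x^{(1)}\ge1/2}u\le 2C_fK^2h_0^2+o(h_0^2).$$

By (R2), applied where $x^{(1)}\ge3/4$, the left side is at least $c(Sh_0/K)^2$, with c depending only on p. This is a contradiction for large S. ∎

In the range (1.1), Lemma 4 also limits how far an actual run of transfers can carry the means, as long as the clusters remain regular.

**Theorem 5:** Let f be bounded away from zero and infinity on Ω, let k satisfy (1.1), and fix K. With probability tending to one, the following holds for every sequence of improving single transfers, in any order, all of whose partitions are K-regular for $h\equiv k^{-1/p}$. The average distance between the initial and final positions of a mean is at most $\omega Nk^{-1-1/p}$, which tends to zero.

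*Proof:* A transfer that lowers W by at most $\tau h^2$ is quiet, for a larger constant K. Mark all other transfers. Initially $W\le K^2Nh^2$, so there are at most $K^2N/\tau$ marked steps. Each moves two means by at most $Ch/n$.

By Lemma 4 there are at most $CN/\tau$ stretches. Each has net displacement at most $CRh/n$. Since $N=kn$, the average displacement is at most

$$CRh/\tau=CR\sqrt\omega\,Nk^{-1-1/p}\le\omega Nk^{-1-1/p}.\qquad∎$$

Regularity along the run is a hypothesis of Theorem 5, and has not been proved for any particular starting rule. Theorems 1–3 need no such hypothesis. It remains open whether cluster sizes can be prescribed for k between $N^{p/(p+2)}$ and $N^{p/(p+1)}$ when $p\ge2$.
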